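# Log-Concave Sampling in Less Than One Pass: Matching Bounds under Bounded, Evenly Spread Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The subsampled variance-reduced Langevin method SVRG-LD⁺ of Zou, Xu and Gu has gradient complexity $\widetilde O(d\sigma^2/(\mu^2\epsilon^2))$ in 2-Wasserstein distance when the sample size $n$ is large. In this paper, we determine how far any algorithm can improve this rate when the gradient noise has norm at most $\sigma\sqrt d$ and covariance at most $\sigma^2I$. We assume smooth components, a $\mu$-strongly convex average with condition number $\kappa$, and a starting point whose value is within $100d$ of the minimum. For $d\ge100$, $\kappa^2d\le n\le e^d$, $\sigma^2\ge\kappa^2\mu$ and $\epsilon<\frac1{60}\sqrt{d/\mu}$, the optimal gradient complexity is

$$\widetilde\Theta\Big(\min\Big\{n,\ \frac{d\sigma^2}{\mu^2\epsilon^2},\ \sigma\sqrt{\frac d\mu}+\frac{\sigma^2}{\mu}\Big\}\Big).$$

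The SVRG-LD⁺ rate is therefore optimal down to a critical accuracy, beyond which further accuracy costs only logarithmic factors. The lower bound is a tracing argument on Gaussian targets. The matching high-accuracy algorithm uses nested subsampled anchors with a Poisson correction, and it reduces the dimension dependence of the best previous bound we know in this setting from $d$ to $\sqrt d$.

## 1 INTRODUCTION

Many algorithms for sampling from a density $\pi\propto e^{-f}$ on $\mathbb R^d$ are built on the Langevin dynamics

$$\mathrm dX_t=-\nabla f(X_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t. \tag{1.1}$$

The simplest is Langevin Monte Carlo (LMC), which iterates

$$x_{k+1}=x_k-\eta\nabla f(x_k)+\sqrt{2\eta}\,\xi_k \tag{1.2}$$

with independent standard Gaussian vectors $\xi_k$. In large-scale applications $f=\frac1n\sum_{i=1}^nf_i$. The cost of a sampler is then measured by its gradient complexity, the number of component gradients that it evaluates. Stochastic gradient Langevin dynamics (SGLD; Welling & Teh, 2011) uses a random component in place of $f$ in (1.2).

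Zou, Xu & Gu (2018) introduced SVRG-LD⁺, a variance-reduced method whose anchor gradient is itself computed on a subsample. They consider smooth components, a $\mu$-strongly convex $f$ with Lipschitz Hessian, and gradient noise of total variance at most $d\sigma^2$. For accuracy $\epsilon$ in 2-Wasserstein distance, their Corollary 3.6 gives the gradient complexity

$$\widetilde O\big(d\sigma^2/(\mu^2\epsilon^2)\big) \tag{1.3}$$

when $n$ exceeds this quantity. In this regime a sample is produced in less than one pass over the data.

The rate (1.3) is the cost of estimating the mode to accuracy $\epsilon$. A sampler may do better, because it can hide estimation error in the randomness of its output. Paulin & Whalley (2026) and Chen et al. (2026a) have indeed improved the dependence on the accuracy, under stronger tail conditions. Their bounds still contain the term $d\sigma^2/\mu$, and Chatterji et al. (2022) showed that this term is necessary if all the noise may lie in one direction.

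In the synthetic model of Zou et al., however, the data are isotropic Gaussian vectors, and the noise is spread over all $d$ directions. For such noise the lower bounds we know do not grow with $d$, while the upper bounds are linear in $d$. We show that the correct dependence, at fixed $\sigma$, $\mu$ and accuracy, is $\sqrt d$ up to logarithms.

### 1.1 OUR CONTRIBUTIONS

Our contributions are as follows.

- **Lower bound.** For $d\ge100$ and $d\le n\le e^d$, no algorithm improves on (1.3) until its budget reaches the order of $\min\{n,\ \sigma\sqrt{d/(\mu\log n)}+\sigma^2/\mu\}$. This holds for accuracies below $\frac1{60}\sqrt{d/\mu}$. The hard instances are Gaussian, have evenly spread noise, and satisfy every assumption of Zou et al.
- **Upper bound.** Suppose that the components are smooth, the noise has norm at most $R$ and covariance at most $\sigma^2I$, and a point with suboptimality at most $100d$ is given. Our algorithm uses $\widetilde O(\kappa\sqrt d+R/\sqrt\mu+\sigma^2/\mu)$ gradients, with polylogarithmic dependence on the accuracy. The corresponding bound of Chen et al. (2026a) is $\widetilde O(\kappa\sqrt d+R^2/\mu)$. Unlike theirs, our method evaluates the same component at two points.
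- **Optimal complexity.** For $R=\sigma\sqrt d$, $\sigma^2\ge\kappa^2\mu$ and $\kappa^2d\le n\le e^d$, the lower bound is attained up to logarithms, by SGLD at low accuracy and by our algorithm at high accuracy.

**Table 1:** Gradient complexity for $\mu=1$, fixed $\kappa\le\sigma$, $R=\sigma\sqrt d$, and $n\le e^d$ larger than $\kappa^2d$ and than the displayed bounds. Logarithmic factors are omitted.

| METHOD | GRADIENT COMPLEXITY | GUARANTEE |
|---|---|---|
| SVRG-LD⁺ (Zou et al., 2018) | $d\sigma^2/\epsilon^2$ | $\mathcal W_2$ |
| SGLD (Paulin & Whalley, 2026) | $d\sigma^2/\epsilon$ | $\mathcal W_2$, $\epsilon\le1$ |
| Proximal sampler (Chen et al., 2026a) | $d\sigma^2$ | TV |
| Algorithm 2 (this paper) | $\sigma\sqrt d+\sigma^2$ | TV or $\mathcal W_2$ |
| Lower bound (this paper) | $\min\{d\sigma^2/\epsilon^2,\ \sigma\sqrt d+\sigma^2\}$ | $\mathcal W_2$, $\epsilon<\sqrt d/60$ |

### 1.2 ADDITIONAL RELATED WORK

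Chen et al. (2026a) proved that bounded variance alone forces polynomial dependence on the accuracy. Ou & Wang (2026) found the optimal total variation complexity under bounded variance in fixed dimension. Johndrow et al. (2020) established limits for classes of subsampling MCMC methods. With exact gradients, a known minimizer, condition number 2 and constant accuracy, subpolynomially many queries in $d$ suffice (OpenAI, 2026).

Our lower bound adapts the tracing method of differential privacy (Bun et al., 2014; Dwork et al., 2015), in a form close to the score attack of Cai et al. (2023).

Our algorithm draws on three earlier ideas. Poisson product estimators are classical (see Beskos et al., 2006), and Chen et al. (2026a) use one for acceptance probabilities. We apply one to a characteristic function. Reducing the injected noise to offset gradient noise goes back at least to Ahn et al. (2012); see Ye et al. (2026) for recent second-order results. Nested anchors were used in optimization by Zhou et al. (2018). Gaussian draws with an unknown centre also appear in Chen et al. (2026b), in the simulation of Picard HMC.

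### 1.3 NOTATION

We write $\|\cdot\|$ for the Euclidean and operator norms, $P(Y)$ for the law of $Y$, $\mathcal W_2$ for the 2-Wasserstein distance, and TV for total variation distance. The standard normal density is $\varphi$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of logarithms of the problem parameters and the inverse accuracy. Only the lower bounds hide $\log n$.

Rescaling $x$ by $\sqrt\mu$ turns the parameters $(\mu,M,R,\sigma,\epsilon)$ of Section 3 into $(1,\kappa,R/\sqrt\mu,\sigma/\sqrt\mu,\sqrt\mu\,\epsilon)$. **We take $\mu=1$ in the algorithms and proofs.**

## 2 ALGORITHM

Our sampler reproduces the law of an LMC path without computing any gradient of $f$ accurately, except when a full pass is the cheaper option.

The basic step is Algorithm 1. It receives independent draws $V$ from a distribution with unknown mean $h$, where $\|V-h\|\le r$ and $\operatorname{Cov}(V)\preceq vI$. It returns a vector whose law is very close to $N(h,I)$.

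**Algorithm 1: Poisson-corrected Gaussian**

Input: access to draws of $V$, and parameters $r>0$, $v\ge0$, $\ell\ge1$. Set $\lambda=100\ell(r+v)$.

1. Let $\hat h$ be the average of $B=\lfloor\lambda\rfloor$ draws, with $\hat h=0$ if $B=0$.
2. Draw $N\sim\mathrm{Poisson}(\lambda)$ and fresh $V_1,\dots,V_N$. Let $G$ be the matrix with columns $g_j=(V_j-\hat h)/\lambda$.
3. If $\ell\|G\|^2>1$, return $\hat h$.
4. Draw $\xi\sim N(0,I)$ and independent $U_1,\dots,U_N$ with density $p(u)=\big(1+\operatorname{clip}(u/\sqrt\ell)\big)\varphi(u)$, where clip is the projection onto $[-1,1]$.
5. Return $\hat h+\sqrt\ell\,GU+(I-\ell GG^\top)^{1/2}\xi$.

The anchor $\hat h$ may be far from $h$, and the second batch corrects this error in law. The correction requires the operator norm of $G$ to be small, rather than its Frobenius norm. This is why about $r+v$ draws suffice, in place of $r^2$.

To use Algorithm 1 along a path of $K=2^J$ steps, we divide the path into epochs of length $m_j=2^{J-j}$ at each level $j=0,\dots,J$. Let $k_j=m_j\lfloor k/m_j\rfloor$ be the start of the level-$j$ epoch containing $k$. Define

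$$\psi_{0,i}=\nabla f_i(x_0),\qquad \psi_{j,i}=\nabla f_i(x_{k_j})-\nabla f_i(x_{k_{j-1}})\quad(j\ge1),$$

and let $\psi_j=\frac1n\sum_i\psi_{j,i}$. Each $\psi_j$ is constant during a level-$j$ epoch, and

$$\nabla f(x_k)=\sum_{j=0}^J\psi_j. \tag{2.1}$$

Each level receives an equal share of the Gaussian noise in (1.2).

Given $\delta\in(0,1/2)$, set

$$H=200d+\tfrac d2\log(2\kappa),\qquad t_0=\log(H/\delta^2).$$

Let $K=2^J$ be the least power of two with $K\ge\kappa^2Ht_0^2/\delta^2$. Set

$$\eta=t_0/K,\qquad t_j=m_j\eta,\qquad \alpha_j^2=(J+1)t_j/2,\qquad D^2=16H+8\log(K/\delta),$$

$$r_0=1+\alpha_0R,\quad v_0=\alpha_0^2\sigma^2,\qquad r_j=2\alpha_j\kappa D\sqrt{t_j},\quad v_j=\min\{4\alpha_j^2\sigma^2,r_j^2\}\quad(j\ge1).$$

With $\lambda_j=100\ell(r_j+v_j)$, let $\ell$ be the least positive integer such that

$$2K\big(d+6\max_j\lambda_j+4\ell\big)e^{-\ell/2}\le\delta. \tag{2.2}$$

Finally, let $\Lambda=\sum_{j=0}^J2^j\min\{n,\lambda_j\}$.

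**Algorithm 2: Langevin sampling with nested corrected anchors**

Input: a point $x_{\rm in}$ and $\delta$. Draw $x_0\sim N(x_{\rm in},I/(2\kappa))$. For $k=0,\dots,K-1$:

1. For each level $j$ such that $m_j$ divides $k$:
   - If $j\ge1$ and $\|x_{k_j}-x_{k_{j-1}}\|>D\sqrt{t_j}$, stop and output $x_{\rm in}$.
   - If $\lambda_j>n$, compute $\psi_j$ exactly and draw $Z\sim N(-\alpha_j\psi_j,I)$. Otherwise, obtain $Z$ from Algorithm 1 with parameters $r_j,v_j,\ell$ and draws $V=-\alpha_j\psi_{j,i}$, where $i$ is uniform.
   - Draw standard Gaussian vectors $\xi'_0,\dots,\xi'_{m_j-1}$, with average $\bar\xi'$. For $0\le l<m_j$, store
   $$u_{j,k+l}=\sqrt{\tfrac{2\eta}{J+1}}\Big(\tfrac{Z}{\sqrt{m_j}}+\xi'_l-\bar\xi'\Big).$$
2. Set $x_{k+1}=x_k+\sum_{j=0}^Ju_{j,k}$.

Output $x_K$. If the number of gradient evaluations would exceed $14\Lambda+2\log_2(1/\delta)$, stop and output $x_{\rm in}$.

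At fine levels $\lambda_j<1$, and many epochs evaluate no gradient. The number of steps $K$ thus enters the gradient complexity only through logarithms.

## 3 MAIN THEORY

We first state the assumptions, then the lower bounds, and then the matching upper bound.

**Assumption 3.1 (Smoothness).** Each $\nabla f_i$ is $M$-Lipschitz.

**Assumption 3.2 (Strong convexity).** The function $f$ is $\mu$-strongly convex. We write $\kappa=M/\mu$.

**Assumption 3.3 (Bounded norm and covariance).** The noise $\zeta_i(x)=\nabla f_i(x)-\nabla f(x)$ satisfies, for all $i$ and $x$,

$$\|\zeta_i(x)\|\le R,\qquad \frac1n\sum_{i=1}^n\zeta_i(x)\zeta_i(x)^\top\preceq\sigma^2I.$$

This implies the variance bound $d\sigma^2$ of Zou et al., and is stronger than it. Our main case is $R=\sigma\sqrt d$.

**Assumption 3.4 (Initialization).** A point $x_{\rm in}$ with $f(x_{\rm in})-\min f\le100d$ is given.

A *$T$-query algorithm* is a randomized procedure that adaptively chooses at most $T$ pairs $(i,x)$, observes $\nabla f_i(x)$, and outputs a vector $Y$. Its other computation is unrestricted. For a given finite sum, $P(Y)$ is the law of the output over the algorithm's own randomness.

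Our first result concerns the synthetic model of Zou et al., with identity Hessian and an unknown centre:

$$f_i(x)=\tfrac12\|x-\theta_i\|^2,\qquad \theta_i=\bar\theta+\sigma_0(\gamma_i-\bar\gamma),\qquad \pi=N(\bar\theta,I). \tag{3.1}$$

Here $\bar\theta\sim N(0,\rho^2I)$ and $\gamma_1,\dots,\gamma_n\sim N(0,I)$ are independent, and $\bar\gamma$ is the average of the $\gamma_i$. For $1\le T<n$, put

$$s=\sigma_0^2\Big(\frac1T-\frac1n\Big),\qquad a=\frac{\rho^2}{\rho^2+s},\qquad \Gamma=\sqrt{\min\{d,\ 2T\log(en/T)\}}.$$

**Theorem 3.5.** In model (3.1), every $T$-query algorithm satisfies

$$\big(\mathbb E\,\mathcal W_2^2(P(Y),\pi)\big)^{1/2}\ge\sqrt a\,\big(\sqrt{sd}-\Gamma\big),$$

where the expectation is over the data.

**Remark 3.6.** Averaging $T$ random data points, drawn without replacement, and adding $N(0,I)$ noise gives error at most $\sqrt{sd}$. This naive sampler is therefore optimal up to a factor $1+o(1)$ whenever $T\le n/2$, $s=o(\rho^2)$ and $T^2\log(en/T)=o(d\sigma_0^2)$. Knowing the noise distribution does not help. The output remains correlated with the $T$ points that were read, and a true sample is not that correlated with any $T$ points.

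The next theorem is a worst-case version, which also covers total variation.

**Theorem 3.7.** Let $d\ge100$, $d\le n\le e^d$, $R=\sigma\sqrt d$, and

$$1\le T\le\min\Big\{\frac n2,\ \frac1{6400}\Big(\sigma\sqrt{\frac d{\mu\log n}}+\frac{\sigma^2}\mu\Big)\Big\}.$$

For every $T$-query algorithm there is a finite sum satisfying Assumptions 3.1–3.4, with $x_{\rm in}=0$ and all $\nabla^2f_i=\mu I$, on which

$$\mathrm{TV}(P(Y),\pi)\ge\frac25,\qquad \mathcal W_2(P(Y),\pi)\ge\frac1{60}\min\Big\{\sqrt{\frac d\mu},\ \frac\sigma\mu\sqrt{\frac dT}\Big\}.$$

We now turn to the upper bound.

**Theorem 3.8.** Under Assumptions 3.1–3.4, Algorithm 2 has total variation error at most $6\delta$. On every run it uses

$$\widetilde O\Big(\kappa\sqrt d+\min\Big\{\frac R{\sqrt\mu}+\frac{\sigma^2}\mu,\ \ n+\kappa\sqrt{nd}\Big\}\Big) \tag{3.2}$$

gradient evaluations. After projecting its output onto a suitable ball, it attains $\mathcal W_2$ error $\epsilon$ within the same bound.

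The second entry of the minimum recovers the finite-sum bound of Chen et al. (2026a). The first entry is the new one.

Let $T^*(\epsilon)$ be the least $T$ for which some $T$-query algorithm has $\mathcal W_2$ error at most $\epsilon$ on every instance satisfying Assumptions 3.1–3.4.

**Corollary 3.9.** Suppose that $d\ge100$, $\kappa^2d\le n\le e^d$, $R=\sigma\sqrt d$ and $\sigma^2\ge\kappa^2\mu$. For $0<\epsilon<\frac1{60}\sqrt{d/\mu}$,

$$T^*(\epsilon)=\widetilde\Theta\Big(\min\Big\{n,\ \frac{d\sigma^2}{\mu^2\epsilon^2},\ \sigma\sqrt{\frac d\mu}+\frac{\sigma^2}\mu\Big\}\Big).$$

For any total variation accuracy in $(0,1/3]$, the optimal complexity is $\widetilde\Theta\big(\min\{n,\ \sigma\sqrt{d/\mu}+\sigma^2/\mu\}\big)$.

**Remark 3.10.** In this setting, take $\mu=1$ and $\sigma^2\le d$. The rate (1.3) is optimal up to logarithms for $\epsilon\ge\sigma^{1/2}d^{1/4}$, and the best possible error then drops abruptly. With a small multiple of $\sigma\sqrt{d/\log n}$ gradients it is still at least of order $\sigma^{1/2}d^{1/4}$. With $\widetilde O(\sigma\sqrt d)$ gradients it is below any prescribed inverse power of $d$.

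## 4 PROOF OF THE MAIN THEORY

We begin with four lemmas, whose proofs are in Appendix A.

For the lower bounds, we may let the algorithm read exactly $T$ distinct data points, since additional reads can be ignored. Let $\mathcal I$ be their index set. For any set $\mathcal J$ of $T$ indices, let $\bar\theta_{\mathcal J}$ be the corresponding average, and put

$$w_{\mathcal J}=\bar\theta_{\mathcal J}-\bar\theta/a=(\bar\theta_{\mathcal J}-\bar\theta)-(s/\rho^2)\bar\theta.$$

**Lemma 4.1.** In model (3.1), $w_{\mathcal I}\sim N(0,(s/a)I)$, and $w_{\mathcal I}$ is independent of $(Y,\bar\theta_{\mathcal I})$.

**Lemma 4.2.** Suppose that $\mathbb EV=h$, $\|V-h\|\le r$ and $\operatorname{Cov}(V)\preceq vI$. If $\lambda<1$, suppose also that $\|h\|\le r$. Then the output law of Algorithm 1 is within total variation distance $(d+6\lambda+4\ell)e^{-\ell/2}$ of $N(h,I)$.

Call a path *regular* if $\|x_{k_j}-x_{k_{j-1}}\|\le D\sqrt{t_j}$ for all $k<K$ and $1\le j\le J$.

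**Lemma 4.3.** Under Assumptions 3.1, 3.2 and 3.4, run LMC from $N(x_{\rm in},I/(2\kappa))$ with the parameters of Section 2. Its path is regular with probability at least $1-2\delta$, and $\mathrm{TV}(P(x_K),\pi)\le2\delta$.

**Lemma 4.4.** Under Assumptions 3.1–3.4, a sample $Z\sim\pi$ satisfies $\mathbb E\|Z-x_{\rm in}\|^4\le(256d)^2$. Moreover, SGLD started at $x_{\rm in}$, with batch size one and $\eta\le1/\kappa$, satisfies

$$\mathcal W_2^2(P(x_k),\pi)\le256d(1-\eta)^k+\eta d(\kappa^2+\sigma^2).$$

The last bound is standard (cf. Dalalyan & Karagulyan, 2019). We also use Gaussian concentration and two elementary facts. The expected maximum of $L$ centred Gaussians of variance $b^2$ is at most $b\sqrt{2\log L}$. A Poisson variable $N$ satisfies

$$\mathbb P(N\ge y)\le2^{-y}\qquad\text{for }y\ge6\,\mathbb EN. \tag{4.1}$$

**Proof of Theorem 3.5.** We may assume that the left side is finite. Since $\bar\theta=a(\bar\theta_{\mathcal I}-w_{\mathcal I})$,

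$$Y-\bar\theta=(Y-a\bar\theta_{\mathcal I})+aw_{\mathcal I}. \tag{4.2}$$

Lemma 4.1 therefore gives $\mathbb E\langle Y-\bar\theta,w_{\mathcal I}\rangle=sd$.

Conditionally on the data, couple $Y$ optimally with $Z\sim\pi$. Extend the coupling to $\mathcal I$ using its conditional law given the data and $Y$. Then $\xi=Z-\bar\theta$ is standard Gaussian and independent of the data, although it may depend on $\mathcal I$. Because $\mathbb E\langle\xi,\bar\theta\rangle=0$,

$$\mathbb E\langle\xi,w_{\mathcal I}\rangle=\mathbb E\langle\xi,\bar\theta_{\mathcal I}-\bar\theta\rangle.$$

We bound the right side in two ways. The proof of Lemma 4.1 shows that $\bar\theta_{\mathcal I}-\bar\theta\sim N(0,sI)$, so Cauchy–Schwarz gives the bound $\sqrt d\sqrt{sd}$. Also, given $\xi$, each fixed $\mathcal J$ has $\langle\xi,\bar\theta_{\mathcal J}-\bar\theta\rangle\sim N(0,s\|\xi\|^2)$. Maximizing over the $\binom nT\le(en/T)^T$ sets gives the bound $\sqrt{2T\log(en/T)}\sqrt{sd}$. Consequently,

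$$sd=\mathbb E\langle Y-Z,w_{\mathcal I}\rangle+\mathbb E\langle\xi,w_{\mathcal I}\rangle\le\big(\mathbb E\|Y-Z\|^2\big)^{1/2}\sqrt{sd/a}+\Gamma\sqrt{sd}.$$

Rearranging proves the theorem. ∎

**Proof of Theorem 3.7.** Use (3.1) with $\sigma_0=\sigma/4$ and $\rho=10$. The following events have total failure probability at most $e^{-7d/2}+e^{-n/2}+e^{-d/12}<0.001$:

$$\max_i\|\gamma_i-\bar\gamma\|\le4\sqrt d,\qquad \frac1n\sum_i\gamma_i\gamma_i^\top\preceq9I,\qquad \|\bar\theta\|^2\le200d.$$

The first estimate uses $n\le e^d$. The second uses $n\ge d$ and the bound $\sqrt n+\sqrt d$ on the expected norm of an $n\times d$ Gaussian matrix. On these events Assumptions 3.1–3.4 hold.

Put $b=\sqrt{asd}/4$. Since $T\le n/2$, we have $s\ge\sigma^2/(32T)$, and $as\ge\min\{s,100\}/2$. We claim that

$$b\ge\Gamma+3. \tag{4.3}$$

If $s\ge100$, then $b\ge\sqrt{50d}/4\ge\sqrt d+3$. If $s<100$, then $T>\sigma^2/3200$, so the hypothesis on $T$ forces $T\le\sigma\sqrt{d/\log n}/3200$. Hence

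$$b\ge\frac{\sigma\sqrt d}{32\sqrt T}\ge100\sqrt{T\log n},$$

while $\Gamma+3\le4\sqrt{T\log n}$. This proves (4.3).

For fixed data, consider the 1-Lipschitz function

$$\Phi(y)=\max_{|\mathcal J|=T}\big\langle y-\bar\theta,\ w_{\mathcal J}/\|w_{\mathcal J}\|\big\rangle.$$

For $Z\sim\pi$ we have $\mathbb E\Phi(Z)\le\Gamma$. By (4.3) and Gaussian concentration,

$$\mathbb P(\Phi(Z)>b)\le e^{-9/2}<0.012. \tag{4.4}$$

For the output of the algorithm, (4.2) gives

$$\Phi(Y)\ge\big\langle Y-a\bar\theta_{\mathcal I},\ w_{\mathcal I}/\|w_{\mathcal I}\|\big\rangle+a\|w_{\mathcal I}\|.$$

By Lemma 4.1, the first term has a symmetric distribution. The second has the law of $\sqrt{as}\,\chi_d$, so it is at least $2b$ except with probability $e^{-0.3d}$. Averaging over the data, we find a data set satisfying Assumptions 3.1–3.4 on which $\mathbb P(\Phi(Y)\ge2b)\ge0.49$.

Comparison with (4.4) gives $\mathrm{TV}\ge2/5$. It also shows that $\|Y-Z\|\ge b$ with probability at least $2/5$ under every coupling. Thus

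$$\mathcal W_2\ge\sqrt{2/5}\,b\ge\tfrac1{60}\sqrt d\,\min\{1,\sigma/\sqrt T\}. \qquad ∎$$

**Proof of Theorem 3.8.** First consider an ideal version of Algorithm 2, which never stops early and draws every $Z$ exactly from $N(-\alpha_j\psi_j,I)$. Conditionally on all earlier draws, the vectors $u_{j,k}$ stored for a new epoch are independent with law

$$N\Big(-\eta\psi_j,\ \frac{2\eta}{J+1}I\Big).$$

Indeed, $Z/\sqrt{m_j}$ supplies their average, and the $\xi'_l-\bar\xi'$ supply the independent deviations from it. The epochs occur in a deterministic order. Hence all the centred vectors $u_{j,k}+\eta\psi_j$ are independent of one another and of $x_0$. By (2.1), the ideal path is exactly an LMC path.

Next we check the hypotheses of Lemma 4.2 for each call that the real algorithm makes. At level 0 they follow from Assumption 3.3 and $\lambda_0\ge1$. At level $j\ge1$, the stopping test and smoothness give

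$$\|V\|\le\alpha_j\kappa D\sqrt{t_j}=r_j/2.$$

Thus $\|h\|\le r_j$, $\|V-h\|\le r_j$ and $\operatorname{Cov}(V)\preceq r_j^2I$. In addition, $V-h$ is $\alpha_j$ times a difference of two noise vectors, so $\operatorname{Cov}(V)\preceq4\alpha_j^2\sigma^2I$.

There are fewer than $2K$ calls. Ignore the budget for the moment, and couple the real and ideal algorithms call by call. By Lemma 4.2 and (2.2), the probability that some call disagrees is at most $\delta$. By Lemma 4.3, the ideal path is irregular with probability at most $2\delta$.

The Poisson counts can be drawn in advance, and their sum is Poisson with mean at most $\Lambda$. The anchor batches and exact averages involve at most $\Lambda$ further components. Each component drawn costs at most two gradients. By (4.1), the budget is exceeded with probability at most $\delta$. Adding the error $2\delta$ of the ideal output gives total variation error at most $6\delta$.

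It remains to bound $\Lambda$. The quantities $J,t_0,\ell$ are logarithmic, $D=\widetilde O(\sqrt d)$, and $2^jt_j=t_0$. Level 0 contributes $\widetilde O(1+\min\{n,R+\sigma^2\})$. For $j\ge1$,

$$2^jr_j=\widetilde O(\kappa\sqrt d),\qquad 2^jv_j=\widetilde O(\sigma^2).$$

Since $v_j\le r_j^2$,

$$\min\{n,\lambda_j\}\le100\ell r_j+\min\{100\ell v_j,\ 10r_j\sqrt{\ell n}\}.$$

Each such level therefore contributes $\widetilde O(\kappa\sqrt d+\min\{\sigma^2,\kappa\sqrt{nd}\})$. Summing over the levels gives (3.2).

Finally, let $\Pi$ be the projection onto the ball of radius $\varrho=512d/\epsilon$ around $x_{\rm in}$. For $Z\sim\pi$, Lemma 4.4 gives

$$\mathbb E\|Z-\Pi Z\|^2\le\mathbb E\|Z-x_{\rm in}\|^4/\varrho^2\le\epsilon^2/4.$$

A maximal coupling of $Y$ and $Z$ then yields $\mathcal W_2(P(\Pi Y),\pi)\le2\varrho\sqrt{6\delta}+\epsilon/2$. It suffices to take $6\delta\le\epsilon^2/(16\varrho^2)$, which changes only logarithmic factors. ∎

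**Proof of Corollary 3.9.** At least one query is needed, because the class contains Gaussian targets whose means are $\sqrt d$ apart. If an accurate algorithm has $T$ in the range of Theorem 3.7, then $\epsilon<\sqrt d/60$ forces $T\ge d\sigma^2/(3600\epsilon^2)$. This proves the lower bound in $\mathcal W_2$. The lower bound in total variation is immediate from the same theorem.

The hypotheses give $\kappa\sqrt d\le\sigma\sqrt d$ and $\kappa\sqrt{nd}\le n$. Hence (3.2) is $\widetilde O(\min\{n,\sigma\sqrt d+\sigma^2\})$. For the remaining branch, apply Lemma 4.4 with $\eta=\epsilon^2/(4d\sigma^2)\le1/\kappa$. SGLD then reaches accuracy $\epsilon$ in $\widetilde O(d\sigma^2/\epsilon^2)$ steps. ∎

## 5 CONCLUSIONS

We determined the gradient complexity of sampling from smooth, strongly log-concave finite sums with bounded, evenly spread noise, up to logarithms and in the parameter range of Corollary 3.9. In that range, the rate of SVRG-LD⁺ below one data pass is optimal at low accuracy, and corrected subsampled anchors are optimal at high accuracy.

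Three limitations remain. We count gradients only, and the arithmetic cost of Algorithm 2 as written is polynomial in $1/\delta$. We do not show that the term $\kappa\sqrt d$ is necessary when $\sigma^2<\kappa^2\mu$. We also do not know whether the upper bound holds when each sampled component can be evaluated at only one point.

## A PROOFS OF THE TECHNICAL LEMMAS

**Proof of Lemma 4.1.** A query to component $i$ reveals exactly $\theta_i$. Fix the algorithm's random seed. Given $\bar\theta$ and the values already read, exchangeability shows that every unread index has the same conditional distribution. By induction, $\bar\theta$ and the $T$ values read have the joint law of $(\bar\theta,\theta_1,\dots,\theta_T)$, whatever the seed.

For $\mathcal J=\{1,\dots,T\}$ these variables are jointly Gaussian. In each coordinate, and for $i\in\mathcal J$,

$$\operatorname{Var}(\bar\theta_{\mathcal J}-\bar\theta)=\operatorname{Cov}(\bar\theta_{\mathcal J}-\bar\theta,\theta_i)=s,\qquad \operatorname{Cov}(\bar\theta,\theta_i)=\rho^2.$$

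Also, $\bar\theta_{\mathcal J}-\bar\theta$ is independent of $\bar\theta$. Therefore $w_{\mathcal J}$ has variance $s+s^2/\rho^2=s/a$ in each coordinate, and it is uncorrelated with each $\theta_i$, $i\in\mathcal J$. It follows that $w_{\mathcal I}$ is independent of the seed and the values read, which determine $Y$ and $\bar\theta_{\mathcal I}$. ∎

**Proof of Lemma 4.2.** We first control the anchor and the matrix $G$, and then identify the output law through its Fourier transform.

*Step 1: the anchor.* Let $\Delta=h-\hat h$. We always have $\|\Delta\|\le r$. If $B\ge1$, then $\mathbb E\|\Delta\|\le r/\sqrt B$, and changing one draw changes $\|\Delta\|$ by at most $2r/B$. McDiarmid's inequality and $B\ge\lambda/2$ give

$$\|\Delta\|^2\le8\ell r^2/\lambda \tag{A.1}$$

except with probability $e^{-\ell/2}$. If $B=0$, (A.1) holds automatically. Condition on an anchor satisfying (A.1). The $g_j$ are then i.i.d., with $\mathbb Eg_j=\Delta/\lambda$ and $\|g_j\|\le2r/\lambda$.

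*Step 2: the matrix.* Let $N_*=\lceil6\lambda+\ell\rceil\le6\lambda+2\ell$. The second moment matrix of $V-\hat h$ has norm at most $\min\{v+\|\Delta\|^2,2r^2\}$. Thus

$$\Big\|\mathbb E\sum_{j\le N_*}g_jg_j^\top\Big\|\le\frac{6v}\lambda+\frac{52\ell r^2}{\lambda^2}\le\frac1{4e\ell}.$$

The matrix Chernoff inequality (Tropp, 2012) states that a sum $S$ of independent positive semidefinite $d\times d$ matrices, each of norm at most $L$, satisfies $\mathbb P(\|S\|\ge y)\le d\,2^{-y/L}$ for $y\ge2e\|\mathbb ES\|$. Taking $L=4/(100\ell)^2$ and $y=1/(2\ell)$, and using (4.1), we obtain

$$\mathbb P\Big(N\ge N_*\ \text{ or }\ \ell\Big\|\sum_{j\le N_*}g_jg_j^\top\Big\|>\frac12\Big)\le(d+1)e^{-\ell/2}. \tag{A.2}$$

*Step 3: a signed approximation.* Fix $G$ with $N\le N_*$ columns and $\ell\|G\|^2\le1$. Let $p_G$ be the law of $\sqrt\ell\,GU+(I-\ell GG^\top)^{1/2}\xi$. Let $q_G$ be the signed measure obtained by replacing the density $p$ of each $U_j$ with

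$$q(u)=(1+u/\sqrt\ell)\varphi(u).$$

We have

$$\|p-q\|_{L^1}=\frac2{\sqrt\ell}\int_{\sqrt\ell}^\infty(u-\sqrt\ell)\varphi(u)\,\mathrm du\le e^{-\ell/2}.$$

Expanding the product measure gives

$$\|p_G-q_G\|_1\le(1+e^{-\ell/2})^{N_*}-1, \tag{A.3}$$

where $\|\cdot\|_1$ denotes the total mass of the absolute value.

The Fourier transform of $q$ at $y$ is $(1+\mathrm iy/\sqrt\ell)e^{-y^2/2}$. The Gaussian factors from $U$ and $\xi$ therefore combine to give

$$\widehat{q_G}(z)=e^{-\|z\|^2/2}\prod_{j=1}^N\big(1+\mathrm i\langle z,g_j\rangle\big). \tag{A.4}$$

*Step 4: optional stopping.* Averaging (A.4) over a Poisson number of columns gives the characteristic function of $N(\Delta,I)$. That average includes matrices for which (A.3) is unavailable, so we stop before reaching them.

Let the columns arrive according to a rate-$\lambda$ Poisson process $N_t$ on $[0,1]$, and let $G_t$ contain those that have arrived by time $t$. For each $z$, define

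$$\mathcal M_t=e^{\mathrm i(1-t)\langle z,\Delta\rangle}\prod_{j\le N_t}\big(1+\mathrm i\langle z,g_j\rangle\big).$$

The product of the factors arriving in $(t,t']$ is independent of the past and has expectation $e^{\mathrm i(t'-t)\langle z,\Delta\rangle}$. Hence $\mathcal M_t$ is a martingale.

Let $\tau$ be the first time at which $N_t\ge N_*$ or $\ell\|G_t\|^2>1/2$, with $\tau=1$ if there is no such time. Then $N_\tau\le N_*$, and

$$\ell\|G_\tau\|^2\le\tfrac12+4\ell r^2/\lambda^2\le1.$$

The stopped martingale is bounded, so $\mathbb E\mathcal M_\tau=e^{\mathrm i\langle z,\Delta\rangle}$. By (A.4) and uniqueness of Fourier transforms,

$$N(\Delta,I)=\mathbb E\big[q_{G_\tau}\text{ translated by }(1-\tau)\Delta\big].$$

We may assume $N_*e^{-\ell/2}\le1$, since otherwise the lemma is trivial. Replacing $q_{G_\tau}$ with $p_{G_\tau}$ produces a probability distribution. By (A.3), it is within total variation distance $N_*e^{-\ell/2}$ of $N(\Delta,I)$.

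Outside the event in (A.2), we have $\tau=1$ and the algorithm reaches its final step. There, the conditional law of its output minus $\hat h$ is exactly $p_{G_\tau}$. Adding the failure probabilities of (A.1) and (A.2), the total error is at most

$$(N_*+d+2)e^{-\ell/2}\le(d+6\lambda+4\ell)e^{-\ell/2}. \qquad ∎$$

**Proof of Lemma 4.3.** Smoothness gives $\|\nabla f(x_{\rm in})\|^2\le2\kappa(f(x_{\rm in})-\min f)$, and hence

$$f(x)-\min f\le200d+\kappa\|x-x_{\rm in}\|^2.$$

Strong convexity bounds $\int e^{-(f-\min f)}$ by $\int e^{-\|x\|^2/2}$. Together these show that the initial density is at most $(2\kappa)^{d/2}e^{200d}\pi=e^H\pi$.

We next use the forward–backward decomposition of Lyons & Zheng (1988). The stationary solution of (1.1) is reversible. Writing the equation in both time directions on $[t,t']$ and subtracting gives

$$X_{t'}-X_t=(W-W')/\sqrt2, \tag{A.5}$$

where $W$ and $W'$ each have law $N(0,(t'-t)I)$. Thus $\|X_{t'}-X_t\|^2\le\|W\|^2+\|W'\|^2$. By Cauchy–Schwarz and the density bound, the diffusion started from our initial law satisfies

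$$\mathbb E\exp\Big(\frac{\|X_{t'}-X_t\|^2}{8(t'-t)}\Big)\le e^H2^{d/2}\le e^{2H}. \tag{A.6}$$

Regularity involves fewer than $K$ nontrivial increments. Markov's inequality shows that the path $(X_{k\eta})_k$ is irregular with probability at most $Ke^{2H-D^2/8}=\delta$.

Jensen's inequality in (A.6) gives $\mathbb E\|X_{t'}-X_t\|^2\le16H(t'-t)$. By Girsanov's theorem, as used by Dalalyan (2017), the relative entropy of $(X_{k\eta})_{k\le K}$ with respect to the LMC path is at most

$$\frac14\int_0^{t_0}\mathbb E\|\nabla f(X_t)-\nabla f(X_{\eta\lfloor t/\eta\rfloor})\|^2\,\mathrm dt\le2\kappa^2Ht_0\eta\le2\delta^2.$$

By Pinsker's inequality, the two path laws are within total variation distance $\delta$.

Finally, 1-strong convexity gives $\mathrm{KL}(P(X_{t_0})\,\|\,\pi)\le e^{-2t_0}H\le2\delta^2$ (Bakry et al., 2014). Hence $\mathrm{TV}(P(X_{t_0}),\pi)\le\delta$, and both claims follow. ∎

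**Proof of Lemma 4.4.** Let $x^*$ minimize $f$. Integration by parts and $\langle x-x^*,\nabla f(x)\rangle\ge\|x-x^*\|^2$ give

$$\mathbb E\|Z-x^*\|^2\le d,\qquad \mathbb E\|Z-x^*\|^4\le d(d+2).$$

Since $\|x_{\rm in}-x^*\|^2\le200d$, the first claim follows from Minkowski's inequality.

Drive SGLD and a stationary diffusion by the same Brownian motion, and let $E_k^2=\mathbb E\|x_k-X_{k\eta}\|^2$. Then $E_0^2\le256d$. By (A.5), the discretization error in one step has $L^2$ norm at most

$$\kappa\int_0^\eta\sqrt{2td}\,\mathrm dt\le\kappa\eta^{3/2}\sqrt d.$$

The map $x\mapsto x-\eta\nabla f(x)$ is $(1-\eta)$-Lipschitz. The gradient noise is centred conditionally on $x_k$ and the diffusion, and has variance at most $d\sigma^2$. Therefore

$$E_{k+1}^2\le\big((1-\eta)E_k+\kappa\eta^{3/2}\sqrt d\big)^2+\eta^2d\sigma^2\le(1-\eta)E_k^2+\eta^2d(\kappa^2+\sigma^2).$$

Iterating completes the proof. ∎
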